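# Absolute Uniqueness of Phase Retrieval with Discrete Random Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fannjiang's irreducibility theorem for continuous random illumination is extended to independent illumination of any non-degenerate distribution, including binary masks. For *any* complex-valued object with $S\ge CN$ nonzero pixels in a lattice of side $N$ and dimension $d\geq 2$, the $z$-transform of the illuminated object is shown to be irreducible except with probability $N^{-cS/N}$. The threshold and the exponent are optimal up to constants. An exponential bound is also proved for planar objects in general position with as few as $C\log N$ pixels. Consequently one binary mask enforces uniqueness up to a global phase under a sector constraint, and absolute uniqueness under positivity. Two binary masks enforce uniqueness up to a global phase without any constraint.

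## 1. Introduction

A detector in the far field records the Fourier magnitudes of an object and loses its phases. Whether the magnitudes determine the object is the first question of diffractive imaging, and for finite arrays it is a question about factoring polynomials.

Let $d,N\ge2$ and $\mathcal N=\{0,\dots,N\}^d$. An object is an array $f:\mathcal N\to\mathbb C$, with support $\Sigma$ and sparsity $S=|\Sigma|$. Under a known illumination $\lambda$ one measures the modulus of
$$F(\mathbf z)=\sum_{\mathbf n}\lambda(\mathbf n)f(\mathbf n)\mathbf z^{\mathbf n}$$
on the unit torus, or equivalently on the standard grid of $(2N+1)^d$ points. We call $F$ *reducible* if it is a product of two complex Laurent polynomials, neither of which is a monomial.

Classical results give irreducibility for generic objects [3, 12]. Fannjiang [7] moved the randomness to the illumination. He proved that $F$ is almost surely irreducible for every object not supported on a line, provided that $\lambda$ is *continuously* distributed, and he deduced uniqueness from one or two diffraction patterns.

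Many masks, however, have only a few levels. For these a measure-zero argument says nothing, since the exceptional set could contain every available mask. A high-probability version for discrete masks is anticipated in [6], but the survey [8] still assumes continuity. The recovery guarantees of [4, 10, 14] allow discrete masks and supply algorithms, but they use a number of patterns that grows with $N$. Reconstruction from one binary mask with an image prior is demonstrated numerically in [13].

To our knowledge, the multivariate irreducibility results for random signs concern constant objects with full support. Bary-Soroker and Kozma [2] bound the probability of reducibility over $\mathbb Q$ by $O(N^32^{-N})$ for the full square. Ono and Swaminathan [17] work over $\mathbb C$ with all monomials of total degree at most $N$. They obtain $O(N^{-1/2})$ for $d=2$, through smoothness, and $O(N^{d-1}2^{-N/3})$ for $d\ge3$. These proofs rely on the integrality of the coefficients, as does Kogler's theorem in one variable [15].

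Our main result (Theorem 2) allows arbitrary complex pixel values, a support of arbitrary shape and an arbitrary non-degenerate mask distribution. In the models of [2, 17] it gives $\exp(-cN^{d-1}\log N)$ over $\mathbb C$, which improves all three bounds above. The idea is that once the mask is fixed outside a suitable patch, a factor is determined by which branches at infinity it contains. This leaves few enough candidates for a union bound. A second argument, based on an auxiliary differential equation, treats much sparser objects (Theorem 3).

Section 2 recalls the ambiguities. Section 3 states the irreducibility theorems, which are proved in the Appendices. Section 4 derives uniqueness, and Section 5 concludes.

## 2. Sources of ambiguity

The following fact is classical [12].

**Theorem 1.** *Suppose that $\lambda$ does not vanish and that $F$ is irreducible. Then every object with the same data as $f$ equals, up to a global phase, $f$ itself or one of the arrays*
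$$\frac{f(\mathbf n+\mathbf m)\lambda(\mathbf n+\mathbf m)}{\lambda(\mathbf n)}\quad(\mathbf m\ne0),\qquad \frac{\overline{f(\mathbf m-\mathbf n)\lambda(\mathbf m-\mathbf n)}}{\lambda(\mathbf n)}.\tag{1}$$

Indeed, put $F^\dagger(\mathbf z)=\overline{F(1/\bar{\mathbf z})}$. Equality of the data reads $GG^\dagger=FF^\dagger$, so by unique factorization $G$ is a monomial times $F$ or $F^\dagger$.

The arrays (1) whose supports lie in $\mathcal N$ will be called *competitors*. There are at most $2|\mathcal N|$ of them. A *$q$-level mask*, $q\ge2$, has independent entries uniformly distributed on the $q$-th roots of unity.

**Lemma 1.** *Under a $q$-level mask, each competitor has $\lfloor S/2\rfloor$ fixed pixels at which its values are nonzero constants times independent uniform $q$-th roots of unity.*

*Proof.* The pairs $\{\mathbf n,\mathbf n+\mathbf m\}$ are the edges of disjoint paths, so the ratios $\lambda(\mathbf n+\mathbf m)/\lambda(\mathbf n)$ are independent and uniform. The involution $\mathbf n\mapsto\mathbf m-\mathbf n$ has at most one fixed point, so $\mathbf m-\Sigma$ meets at least $\lfloor S/2\rfloor$ of its two-point orbits. Take one pixel of $\mathbf m-\Sigma$ from each. ∎

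## 3. Irreducibility

We assume only the following about the illumination.

**(A)** The $\lambda(\mathbf n)$ are independent nonzero complex random variables, and for some $p<1$ we have $\mathbb P\{\lambda(\mathbf n)=w\}\le p$ for all $\mathbf n$ and $w$.

A $q$-level mask has $p=1/q$, and a continuous mask has $p=0$.

**Theorem 2.** *There are $c,C>0$, depending only on $d$, such that under (A) every object with $(1-p)S\ge CN$ satisfies*
$$\mathbb P\{F\text{ is reducible}\}\le\Big(\frac pN\Big)^{c(1-p)S/N}.$$

**Remark 1.** The order of the threshold cannot be lowered, because an object supported on one full row is always reducible.

**Remark 2.** The bound is optimal up to the constant in the exponent, jointly in $S$, $N$ and $p\le 1/2$. Let $q$ be even and let $\lambda(\mathbf n)$ be uniform on $\{\pm1,\pm3,\dots,\pm(q-1)\}$, so that $p=1/q$. For even $S$ with $4\le S\le N(N+1)^{d-1}$, let $f=1$ on $S$ pixels lying in at most $\lceil S/N\rceil$ rows, with an even number in each row. Each row sum of $\lambda f$ takes at most $q(N+1)$ values, of which $0$ is the most likely. Hence $1-z_1$ divides $F$ with probability at least $(p/(N+1))^{\lceil S/N\rceil}$.

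Below the threshold, the geometry of the support must play a role. For $d=2$, the terms of $F$ on an edge of the convex hull of $\Sigma$ form a monomial times a polynomial in one variable with nonzero constant term. We call the latter an *edge polynomial*.

**Theorem 3.** *Let $d=2$ and assume (A). Let $L$ be the least number of lines covering $\Sigma$. There are $c,C>0$, depending only on $p$, such that if $L\ge C\log N$ then*
$$\mathbb P\{F\text{ is reducible and its edge polynomials have only simple roots}\}\le e^{-cL}.$$
*The condition on the roots is automatic if no edge contains three points of $\Sigma$. In particular, if no three points of $\Sigma$ are collinear and $S\ge2C\log N$, then $F$ is irreducible with probability at least $1-e^{-cS/2}$.*

The last two assertions follow from the first, since a binomial edge polynomial has simple roots and since $L\ge S/2$ when no three points are collinear.

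## 4. Uniqueness

In this section the masks have $q$ levels. We write $s=\lfloor S/2\rfloor\geq 1$ and $\varepsilon=\mathbb P\{F\text{ is reducible}\}$.

### 4.1. Sector constraint

**Theorem 4.** *Let the values of $f$ lie in a known closed sector of opening $\gamma<2\pi(1-1/q)$, and put $r=(\lfloor q\gamma/2\pi\rfloor+1)/q<1$. With probability at least*
$$1-\varepsilon-|\mathcal N|\,S\,r^{s-1},$$
*one diffraction pattern determines $f$ up to a global phase among all objects with values in the sector. If $\gamma<\pi$ and $f$ takes nonzero values on both bounding rays, the global phase is determined as well.*

*Proof.* Suppose that a rotation of a competitor lies in the sector. Among the $s$ pixels of Lemma 1 there is then one such that the other $s-1$ phases lie in the arc of length $\gamma$ starting at its phase. This has probability at most $sr^{s-1}$. Sum over the competitors and apply Theorem 1.

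Under the last hypothesis, an admissible global phase lies in both $[0,\gamma]$ and $[-\gamma,0]$ modulo $2\pi$, so it is zero. ∎

The restriction on $\gamma$ is sharp. For a nonnegative object, every competitor lies in the sector $[0,2\pi(1-1/q)]$.

Taking $q=2$ and $\gamma=0$ and applying Theorem 2 gives the following.

**Corollary 1.** *There are $c,C>0$, depending only on $d$, such that any nonnegative object with $S\ge CN$ is determined absolutely uniquely among nonnegative objects by one binary coded pattern, with probability at least $1-N^{-cS/N}$.*

### 4.2. Complex objects without constraint

**Theorem 5.** *Two independent $q$-level masks determine $f$ up to a global phase, among all complex objects, with probability at least*
$$1-2\varepsilon-4|\mathcal N|^2q^{1-s}.$$
*For $S\ge CN$ this is at least $1-N^{-cS/N}$, where $c,C>0$ depend only on $d$.*

*Proof.* Suppose that both transforms are irreducible. A false solution is then proportional to a competitor for the first mask and to a competitor for the second. Fix such a pair and condition on the second mask. By Lemma 1, the first competitor is proportional to a given array with probability at most $q^{1-s}$. Sum over the pairs, and use Theorem 2 for the last assertion. ∎

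## 5. Conclusions

Continuity of the illumination is not needed for irreducibility or for uniqueness. Two mask levels suffice for every object with at least $CN$ nonzero pixels, and in that range the worst-case probability of reducibility is $N^{-\Theta(S/N)}$.

Below this range our results are partial. We have not removed the condition on the edge polynomials from Theorem 3. Stability and algorithms are not addressed here.

## Appendix A. Proof of Theorem 2

Recovering a factor from data on the edges of the Newton polygon is an idea from factorization algorithms [1, 20]. The discs in A.2 are a form of the tree of Kuo and Lu [16]. We may assume $p>0$, since the case $p=0$ follows by a limit. Put $a=(1-p)/13$.

### A.1. Anti-concentration

We use the Fourier–Hölder argument of Halász [11], in the form given in [9].

**Proposition 1.** *Let $(b_{\mathbf n})_{\mathbf n\in A}$ be vectors in a complex vector space. Suppose that they can be partitioned into at most $t$ linearly independent families, where $t\ge1$ is real. Then for every vector $b$,*
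$$\mathbb P\Big\{\sum_{\mathbf n\in A}\lambda(\mathbf n)b_{\mathbf n}=b\Big\}\le\Big(\frac p{1+t}\Big)^{a|A|/t}.$$

*Proof.* The right side increases with $t$, so we may take $t$ to be an integer. Call the probability $P$. Conditioning on all variables outside the largest family gives $P\le p^{|A|/t}$.

Next, sample each $\lambda(\mathbf n)$ by drawing two independent copies and choosing between them with a fair sign $\epsilon_{\mathbf n}$. Call $\mathbf n$ *active* if the copies differ. The indices are active independently, each with probability at least $1-p$. Given the copies, the event reads $\sum\epsilon_{\mathbf n}b'_{\mathbf n}=b'$, where the sum is over the $k$ active indices and $b'_{\mathbf n}$ is a nonzero multiple of $b_{\mathbf n}$.

Identify the group generated by these vectors with some $\mathbb Z^r$. Let $T\in\{t+1,t+2\}$ be even, and add empty families to make $T$ in all. For $\theta$ uniform on $[0,1]^r$, the phases $\theta\cdot b'_{\mathbf n}$ within one family are independent and uniform modulo $1$. By Fourier inversion and Hölder's inequality, the conditional probability is at most
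$$\int\prod_{\mathbf n}|\cos2\pi\theta\cdot b'_{\mathbf n}|\,d\theta\le\Big(2^{-T}\binom T{T/2}\Big)^{k/T}\le T^{-k/(2T)}.$$
Average over the copies, using $1-T^{-1/(2T)}\ge(\log T)/(4T)$ and $T\le3t$. This gives $P\le(1+t)^{-(1-p)|A|/(12t)}$. The geometric mean of the two bounds, with weights $1/13$ and $12/13$, proves the claim. ∎

### A.2. Branches at infinity

Let $\mathbb F\supseteq\mathbb C$ be an algebraically closed field. In this subsection $F$ is a Laurent polynomial in two variables over $\mathbb F$ whose Newton polygon $\Delta$ has nonempty interior.

For an edge $e$ of $\Delta$, let $v_e$ be its primitive inner normal and $\ell_e$ its lattice length. Call $v_e\cdot\mathbf n$ the *level* of $\mathbf n$, and let $i_e$ be the level of the edge. In unimodular monomial coordinates adapted to $e$,
$$F=\sum_{j\ge i_e}x^jF_j(y).$$

Let $\mathbb K$ be the field of Puiseux series in $x$ over $\mathbb F$, with valuation $\operatorname{val}$. A *branch* at $e$ of a nonzero Laurent polynomial $U$ is a root $y\in\mathbb K$ of valuation $0$, counted with multiplicity. Thus $F$ has $\ell_e$ branches. Factoring $U$ over $\mathbb K$ shows that, whenever $\operatorname{val}y=0$,
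$$\operatorname{val}U(y)=\min_{\operatorname{supp}U}v_e+\sum_{y'\text{ branch of }U}\operatorname{val}(y-y').\tag{2}$$

For a branch $y$ of $F$ and a real number $j>i_e$, define $r=r_y(j)>0$ by
$$i_e+\sum_{y'\text{ branch of }F}\min\{r,\operatorname{val}(y-y')\}=j.\tag{3}$$
Call $D_y(j)=\{y'\in\mathbb K:\operatorname{val}(y'-y)\ge r_y(j)\}$ a *disc of level $j$*. Let $\nu(D)$ be the number of branches of $F$ in a disc $D$.

By (2) and the ultrametric inequality, the discs of level $j$ are exactly the maximal discs in the set $\{y:\operatorname{val}y=0,\ \operatorname{val}F(y)\ge j\}$. In particular, distinct discs of level $j$ are disjoint, and *they depend only on the terms of $F$ of level less than $j$*.

Let $j$ be an integer. For a disc $D$ of level $j$ and radius $r$, fix $y_0\in D$, and let $\zeta\neq 0$ be its constant term. Modulo terms of positive valuation,
$$x^{-j}F(y_0+x^ru)\equiv\varphi_D(u)+F_j(\zeta),\tag{4}$$
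where $\varphi_D$ depends only on the terms of level less than $j$. By the factorization of $F$, the right side is a polynomial of degree $\nu(D)$. Its roots are the constant terms of $(y-y_0)/x^r$ for the branches $y\in D$. Hence $\nu(D)$ also depends only on the terms of level less than $j$.

We say that $F$ is *separated beyond $t$ at $e$* if every disc of level greater than $t$ contains just one branch.

**Proposition 2.** *Suppose that $F$ has a fixed support and independent coefficients. Put $p_j=\sup_{\zeta\ne0,\,w}\mathbb P\{F_j(\zeta)=w\}$. For $t\geq i_e$, the probability that $F$ is not separated beyond $t$ at $e$ is at most $\ell_e\prod_{i_e<j\le t}p_j$.*

*Proof.* For real $j>i_e$, let $Z_j=\sum_D(\nu(D)-1)\le\ell_e$, the sum being over the discs of level $j$. For integer $j$, let $W_j$ be the sum of (multiplicity $-1$) over the distinct roots of all the polynomials (4). Branches that give distinct roots of (4) lie in distinct discs at every higher level. So $Z_{j'}\le W_j$ for all $j'>j$.

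Now $W_j$ counts, with multiplicity, the zeros of the derivatives $\varphi_D'$ at which $\varphi_D=-F_j(\zeta)$. These derivatives have $Z_j$ zeros in all, and they are fixed by the lower levels. Therefore
$$\mathbb E[W_j\mid\text{levels}<j]\le p_jZ_j.$$
Iterate this up to $j=\lfloor t\rfloor$ and apply Markov's inequality. ∎

We use the mixed area $V(P,Q)=\operatorname{area}(P+Q)-\operatorname{area}P-\operatorname{area}Q$ of compact convex sets. A polynomial appearing as an argument stands for its Newton polygon. Mixed area is monotone, translation invariant and Minkowski additive, and it satisfies $V(P,Q)^2\ge V(P,P)V(Q,Q)$ [19]. If a factor $G$ of $F$ has $g_e$ branches at $e$, then
$$V(G,P)=-\sum_eg_e\min_Pv_e.\tag{5}$$

Call an irreducible factor $G$ *small* if $\alpha=V(G,\Delta)/V(\Delta,\Delta)\le1/2$. By additivity, every reducible $F$ has a small factor. The inequality above gives
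$$V(G,G)\le\alpha^2V(\Delta,\Delta).\tag{6}$$

For an irreducible factor $G$ and a Laurent polynomial $U$ not divisible by $G$, put
$$I(G,U)=-\sum_e\ \sum_{y\text{ branch of }G\text{ at }e}\operatorname{val}U(y).$$
This depends only on $U$ modulo $G$, and $I(G,UU')=I(G,U)+I(G,U')$.

**Proposition 3.** *Let $g(D)$ and $u(D)$ count the branches of $G$ and $U$ in $D$. Then*
$$0\le I(G,U)=V(G,U)-\sum_e\int_{i_e}^\infty\ \sum_{D\text{ of level }j}\frac{g(D)u(D)}{\nu(D)}\,dj.$$

*Proof.* On the smooth projective model of the curve $G=0$, the orders of $U$ sum to zero. At a place outside the torus, the orders of the two coordinates form a vector $bv_e$, for some edge $e$ and some integer $b\geq1$. Such a place corresponds to $b$ conjugate branches at $e$, and the order of $U$ there is the sum of $\operatorname{val}U(y)$ over these branches. Hence $I(G,U)$ is the sum of the orders of $U$ at the places in the torus, which is nonnegative.

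By (3), $dr_y/dj=1/\nu(D_y(j))$ for almost every $j$. So for any $y'$ of valuation $0$,
$$\operatorname{val}(y-y')=\int_{i_e}^\infty\frac{\mathbf 1\{y'\in D_y(j)\}}{\nu(D_y(j))}\,dj.$$
Insert this in (2), sum over the branches of $G$, and use (5). ∎

### A.3. Reduction to the plane and choice of the patch

Let $M=4\cdot10^6$, and choose $a_i,b_i$ independently and uniformly from $\{1,\dots,M\}$. Put
$$\pi(\mathbf n)=\Big(n_1+\sum_{i\ge3}a_in_i,\ n_2+\sum_{i\ge3}b_in_i\Big).$$
Three independent uniform points of $\Sigma$ are affinely dependent with probability at most $(N+2)/S$. For an affinely independent triple, the signed area of the projected triangle is a polynomial of degree at most $2$ in the $a_i,b_i$. It is nonzero, because its coefficients include all the $2\times2$ minors of the two difference vectors. By the Schwartz–Zippel lemma, it vanishes with probability at most $2/M$.

If $C$ is large, some choice of $\pi$ therefore makes the projected triple collinear with probability at most $10^{-6}$. Fix this $\pi$, and let $\mu$ be the image of the uniform probability measure on $\Sigma$. Then
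$$\mu(\text{any line})\le1/100.\tag{7}$$
Apply the unimodular map $\mathbf n\mapsto(\pi(\mathbf n),n_3,\dots,n_d)$ and replace $N$ by $dMN$. This affects only the constants in the theorem. So we may assume $\pi(\mathbf n)=(n_1,n_2)$.

Let $\mathbb F$ be the algebraic closure of $\mathbb C(z_3,\dots,z_d)$, and regard $F$ as a polynomial in $z_1,z_2$ over $\mathbb F$. Its coefficients are independent, and its Newton polygon is $\Delta=\operatorname{conv}\pi(\Sigma)\subset[0,N]^2$. In particular $\sum_e\ell_e\le4N$.

We need an elementary covering fact.

**(Cov)** *A compact convex set $\Pi\subset\mathbb R^2$ with nonempty interior lies in a triangle which, for every integer $k\geq 1$, is covered by $(4k)^2$ translates of $\Pi/k$.*

To see this, take a triangle $T\subset\Pi$ of maximal area. Then $\Pi$ lies in a translate of $-2T$. The latter lies in a translate of $4\Pi_0$, where $\Pi_0\subset T$ is the parallelogram spanned by the halves of two sides of $T$.

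**Proposition 4.** *There are a compact convex set $\Pi\subset\Delta$ with nonempty interior and a set $A\subset\Sigma$ such that:*

*(i) every closed half-plane meeting $\Pi$ has $\mu$-mass at least $1/18$;*

*(ii) $|A|\ge S/800$, and $\pi(A)$ lies in a translate of $\Pi/5$.*

*Proof.* Let $\Pi$ be the set of points such that every closed half-plane containing the point has mass at least $1/18$. It is closed, convex and contained in $\Delta$.

The centerpoint theorem [18] states that for any finite measure in the plane there is a point such that every closed half-plane containing it has at least a third of the total mass. Apply this to the restriction of $\mu$ to an open half-plane of mass at least $1/6$. It follows that every such half-plane meets $\Pi$.

By (7), every line bounds such a half-plane. So $\Pi$ lies in no line and has nonempty interior. The complement of the triangle in (Cov) is the union of three open half-planes that miss $\Pi$, so the triangle has mass at least $1/2$. Hence one of $400$ translates of $\Pi/5$ has mass at least $1/800$. Let $A$ be its preimage in $\Sigma$. ∎

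Put $t_e=\min_\Pi v_e$ and $j_e=\min_{\pi(A)}v_e$. Both are at least $i_e$. Call $F$ *separated* if it is separated beyond $t_e$ at every edge $e$.

By (i) and (7), at least $S/25$ points of $\Sigma$ have level in $(i_e,t_e]$. Group the summands of $F_j(\zeta)$ by the fibres of $\pi$. There are at most $N+1$ groups, and each is linearly independent over $\mathbb C$. Propositions 1 and 2 now give
$$\mathbb P\{F\text{ is not separated}\}\le4N\,(p/N)^{aS/(25(N+1))}.\tag{8}$$

### A.4. Counting the possible factors

Fix the illumination outside $A$. We divide the branches into *classes*. If $j_e>i_e$, the classes at $e$ are the discs of level $j_e$. If $j_e=i_e$, all branches at $e$ form one class. Neither the classes nor their sizes depend on the illumination on $A$.

The *type* of a factor records how many of its branches lie in each class. At most $\binom{4N}k$ types have $k$ branches in all.

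**Proposition 5.** *Let $F$ and $F'$ be two realizations that agree outside $A$, with $F$ separated. Let $G$ be a small factor of $F$, and let $G'$ be an irreducible factor of $F'$ of the same type. Then $G'=G$ up to a unit.*

*Proof.* Suppose not. Then Proposition 3 applies with $U=G'$. The two factors have the same numbers $g_e$, so $V(G,G')=V(G,G)$ by (5). They also have the same number of branches in every disc of level at most $j_e$.

For $i_e<j\le j_e$, the integrand in Proposition 3 is therefore $\sum_Dg(D)^2/\nu(D)$. This is at least $g_e^2/\ell_e$ by the Cauchy–Schwarz inequality, and it equals $g_e$ when $j>t_e$. So the integral at $e$ is at least
$$(t_e-i_e)\frac{g_e^2}{\ell_e}+(j_e-t_e)g_e.$$
This also holds when $j_e<t_e$, because $g_e^2/\ell_e\le g_e$.

By (5) and Proposition 4(ii),
$$\sum_e(j_e-t_e)g_e\ge\tfrac45V(G,\Pi).$$
Next use $g_e^2/\ell_e\ge2\alpha g_e-\alpha^2\ell_e$, followed by (5), (6) and $V(\Delta,\Pi)\ge V(G,\Pi)$:
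$$\begin{aligned}\sum_e(t_e-i_e)\frac{g_e^2}{\ell_e}&\ge2\alpha\big(V(G,\Delta)-V(G,\Pi)\big)-\alpha^2\big(V(\Delta,\Delta)-V(\Delta,\Pi)\big)\\&\ge V(G,G)-(2\alpha-\alpha^2)V(G,\Pi)\\&\ge V(G,G)-\tfrac34V(G,\Pi).\end{aligned}$$
Altogether, $0\le I(G,G')\le-V(G,\Pi)/20$. But $V(G,\Pi)>0$, since $G$ is not a monomial and $\Pi$ has nonempty interior. This is a contradiction. ∎

*Proof of Theorem 2.* By Proposition 5, each type supplies at most one candidate $G$ for a small factor of a separated realization. The candidate does not depend on the illumination on $A$.

Suppose that $G$ has $k$ branches in all. Its Newton polygon then has lattice perimeter $k$, so it has width $w\ge k/4$ in one of the two coordinate directions. Monomials $\mathbf z^{\mathbf n}$ whose exponents in that direction lie among $w$ consecutive integers are linearly independent over $\mathbb C$ modulo $G$, because any nonzero multiple of $G$ has width at least $w$. Hence Proposition 1 applies to the event $G\mid F$, in the quotient by $G$, with
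$$t=12N/k\ge\lceil(N+1)/w\rceil.$$

Moreover $\binom{4N}k\le t^k=t^{12N/t}$, and $a|A|\ge24N$ if $C$ is large. The types with $k$ branches therefore contribute probability at most
$$t^{12N/t}\Big(\frac p{1+t}\Big)^{a|A|/t}\le\Big(\frac p{1+t}\Big)^{a|A|/(2t)}\le\Big(\frac pN\Big)^{a|A|/(24N)}.$$
The last step uses monotonicity in $t\le12N$. Summing over $k$ and averaging over the illumination outside $A$, we get
$$\mathbb P\{F\text{ is separated and reducible over }\mathbb F\}\le4N\,(p/N)^{aS/(19200N)}.\tag{9}$$

Finally, suppose that $F$ is reducible over $\mathbb C$ in $d$ variables but irreducible over $\mathbb F$. Then it has an irreducible factor involving only $z_3,\dots,z_d$, and this factor divides the coefficient of every monomial in $z_1,z_2$. Condition on one nonempty fibre of $\pi$ in $\Sigma$. This leaves at most $dN$ candidates and, by (7), at least $S/2$ unexposed pixels.

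Each candidate has positive width in some coordinate direction. Slicing in that direction, we may apply Proposition 1 with $t=N+1$. So this case has probability at most
$$dN\,(p/N)^{aS/(2(N+1))}.\tag{10}$$
Add (8), (9) and (10). Since $(1-p)S/N\ge C$, the prefactors can be absorbed in the exponent. ∎

## Appendix B. Proof of Theorem 3

For sparse objects there are too many types for a union bound. Instead we construct an auxiliary polynomial by counting dimensions, in the manner of Thue and Siegel. It forces a differential equation along any small factor. We then show that the equation is unlikely to hold, by a random version of the Newton polygon process for differential equations [5].

Take $\mathbb F=\mathbb C$, $m=288$ and $J=(20m)^2$, and assume as before that $p>0$. By (Cov), there is a set $A\subset\Sigma$ that lies in a translate of $\Delta/(5m)$ and cannot be covered by fewer than $L/J$ lines. Translate so that $0\in A$.

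Fix an edge $e$ and use adapted coordinates $(x,y)$. The second coordinate functional can be chosen with entries at most $N$ in modulus, so $\Delta$ has width at most $2N^2$ in the $y$-direction. Write $F=B+E$, where $E$ consists of the terms indexed by $A\setminus e$, and condition on $B$. Put $\theta=(\theta_1,\theta_2)=(x\partial_x,y\partial_y)$.

### B.1. The auxiliary equation

**Proposition 6.** *There is a nonzero $\Psi\in\mathbb C[x^{\pm1},y^{\pm1}][u_1,u_2]$, depending only on $B$, with the following properties. It has degree at most $m$ in $u$, and its $(x,y)$-support lies in $(m+3)\Delta$. If the edge polynomials of $F$ have only simple roots, then every small factor of $F$ divides $\Psi(x,y;\theta E)$.*

*Proof.* By averaging, some translate $b+\Delta/4$ contains at least $\operatorname{area}(\Delta)/16$ lattice points. Since $2\Delta$ contains a lattice parallelogram, we may take $b\in2\Delta$. Then $b+\Delta/4\subset3\Delta$.

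Consider the polynomials $Q(x,y;t,u_1,u_2)$ of degree at most $m$ in $(t,u)$ with $(x,y)$-support in $b+\Delta/4$. They form a space of dimension at least
$$\binom{m+3}3\frac{\operatorname{area}\Delta}{16}>3(m+3)^2\operatorname{area}\Delta.$$
The support of $Q(x,y;B,\theta B)$ lies in $(m+3)\Delta$. By Pick's formula, this polygon has at most $2(m+3)^2\operatorname{area}\Delta+2$ lattice points, which is fewer. So some $Q\ne0$ satisfies $Q(x,y;B,\theta B)=0$. Put
$$\Psi(x,y;u)=Q(x,y;B,-u).$$

If $\Psi=0$, then $t-B$ divides $Q$. In any direction, the width of $\{0\}\cup\operatorname{supp}B$ is then at most a quarter of the width of $\Delta$. This is impossible, since $\Sigma=\operatorname{supp}B\cup A$, $0\in A$ and $1/4+1/(5m)<1$.

Now let $F=GH$ with $G$ small, and suppose that the edge polynomials have only simple roots. Then $G\nmid H$, and every disc contains one branch. Proposition 3 and (6) give
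$$I(G,H)=V(G,H)=V(G,\Delta)-V(G,G)\ge\tfrac12V(G,\Delta).$$
Put $R=Q(x,y;-E,-\theta E)$. Since $-E=B-F$, we have $R\in(F,\theta_1F,\theta_2F)\subset(G,H)$. Thus $R\equiv HU\pmod G$ for some $U$.

The support of $R$ lies in a translate of $(\frac14+\frac15)\Delta$. If $G\nmid R$, Proposition 3 gives the contradiction
$$\tfrac12V(G,\Delta)\le I(G,H)\le I(G,R)\le V(G,R)\le\tfrac9{20}V(G,\Delta).$$
So $G\mid R$. Finally, $R\equiv\Psi(x,y;\theta E)\pmod F$. ∎

### B.2. The equation rarely holds

Fix a simple nonzero root $\zeta$ of $F_{i_e}$, a polynomial determined by $B$. Let $y^*\in\mathbb C[[x]]$ be the branch of $F$ with constant term $\zeta$. Put $s=\lfloor(L/J-m-1)/2\rfloor$, which exceeds $m$ if $C$ is large.

**Proposition 7.** *Conditionally on $B$,*
$$\mathbb P\{\Psi(x,y^*;\theta E(y^*))=0\}\le2(m+3)N^2p^s+\binom smp^{s-m}.$$

*Proof.* We expose $E$ one level at a time. For $j>i_e$, let $E_{<j}$ be the part of $E$ of level less than $j$, and let $y^{(j)}$ be the branch of $B+E_{<j}$ with constant term $\zeta$. Put $\kappa=x^{i_e}F_{i_e}'(\zeta)$ and
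$$w^{(j)}=\big(\kappa y^{(j)},\ \theta_1E_{<j}(y^{(j)}),\ \theta_2E_{<j}(y^{(j)})\big).$$
Hensel's lemma gives $\kappa(y^{(j+1)}-y^{(j)})=-x^jE_j(\zeta)+O(x^{j+1})$. Since all levels of $E$ exceed $i_e$, it follows that
$$w^{(j+1)}=w^{(j)}+x^jY_j+O(x^{j+1}),\qquad Y_j=\sum_{\mathbf n\in A,\ n_1=j}\lambda(\mathbf n)f(\mathbf n)\zeta^{n_2}(-1,n_1,n_2).$$
For large $j$, $w^{(j)}$ equals $w^*=(\kappa y^*,\theta E(y^*))$.

Multiply $\Psi(x,w_0/\kappa;w_1,w_2)$ by a power of $w_0$ to obtain a nonzero polynomial $\Phi(w)$ over $\mathbb C((x))$, of degree at most $2(m+3)N^2$ in $w_0$ and at most $m$ in $(w_1,w_2)$. For $u=(u_0,u_1,u_2)$, let $\psi_j(u)$ be the coefficient of the lowest power of $x$ in $\Phi(w^{(j)}+x^ju)$, and put $h_j=\deg\psi_j$. Both are known before level $j$ is exposed. If $\Phi(w^*)=0$, then $\psi_j(Y_j)=0$, so $h_j\ge1$ for every $j$.

*The degree cannot increase.* Let $k$ be the multiplicity of $\psi_j$ at $Y_j$. After division by a power of $x$, the polynomial $\Phi(w^{(j+1)}+x^ju)$ reduces modulo $x$ to $\psi_j(Y_j+u)$. Now replace $u$ by $xu$. Some term of degree $k$ acquires valuation $k$, while all terms of higher degree acquire larger valuation. Hence
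$$h_{j+1}\le\operatorname{mult}_{Y_j}\psi_j\le h_j.\tag{11}$$
If $h_{j+1}=h_j$, the same computation shows that $\psi_j$ and $\psi_{j+1}$ have the same top homogeneous part $\tau$, and that $\psi_j(u)=\tau(u-Y_j)$.

*The degree falls to $m$.* Write $\psi_j=\chi\prod_b(u_0-b)^{k_b}$, where $\chi$ is divisible by no $u_0-b$. Restricting to the planes $u_0=b$ shows that $\chi$ has multiplicity at most $m'=\min(m,\deg\chi)$ at every point. Also
$$\sum_b(k_b+m'-m)_+\le(h_j-m)_+.$$
If level $j$ meets $A$, the first coordinate of $Y_j$ takes any given value with probability at most $p$. So (11) gives
$$\mathbb E[(h_{j+1}-m)_+\mid\text{levels}<j]\le p\,(h_j-m)_+.$$
After the first $s$ such levels, the degree is at most $m$ except with probability $2(m+3)N^2p^s$.

*The degree falls to zero.* Suppose from now on that $1\le h_j\le m$. The translations that preserve the top part $\tau$ form a proper linear subspace of $\mathbb C^3$. Choose a nonzero linear form $\Lambda$ vanishing on this subspace, and keep it for as long as the degree is unchanged. The equality $h_{j+1}=h_j$ forces $\Lambda(Y_j)$ to take one prescribed value.

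The set $\{\mathbf n:\Lambda(-1,n_1,n_2)=0\}$ is a line or is empty. Call level $j$ *useful* if it contains a point of $A$ outside this set. Usefulness is known before the level is exposed. At a useful level, the degree fails to drop with conditional probability at most $p$.

If the degree stays positive forever, at most $m$ forms $\Lambda$ occur. There must then be at least $s$ useful levels. Otherwise $A$ would be covered by the edge $e$, the first $s$ levels, the useful levels and $m$ further lines, which makes fewer than $L/J$ lines in all.

Moreover, the degree must fail to drop at $s-m$ or more of the first $s$ useful levels. This has probability at most $\binom smp^{s-m}$. ∎

*Proof of Theorem 3.* Suppose that $F$ is reducible and that its edge polynomials have only simple roots. A small factor has a branch at some edge. By Proposition 6, the event of Proposition 7 then occurs for one of at most $4N$ pairs $(e,\zeta)$. The probability in question is therefore at most
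$$4N\big(2(m+3)N^2p^s+s^mp^{s-m}\big).$$
Here $m$ and $J$ are absolute constants, and $L/(3J)\le s\le N+1$ when $C$ is large. For $L\ge C\log N$, the bound is at most $e^{-cL}$. ∎
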